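# Exponential Lower Bounds for Linear- and Semidefinite-Programming Decoding of Constant-Rate Reed–Solomon Codes up to Half the Minimum Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are proved on the size of linear-programming (LP) and semidefinite-programming (SDP) decoders for nonbinary codes. The decoder minimizes the usual cost, linear in the symbol indicators, over a relaxation fixed before reception. Its constraints and auxiliary variables are otherwise arbitrary. Decoding any $[n,k,d]$ Reed–Solomon code up to half its minimum distance is shown to require size $2^{\Omega(\min(k,d))}$, which matches the upper bound up to a factor $O(\log q)$ in the exponent. At any fixed rate in $(0,1)$, a relaxation of size polynomial in $n$ corrects only $O(n^{1/3}\log^{2/3}n)$ errors. For any linear code over a field with rate and relative decoding radius bounded away from zero, decoding within a gap $\eta\ge 1/n$ of the Singleton bound requires size $2^{\Omega(1/\eta)}$. These results follow from one theorem, whose constants do not depend on the alphabet: a small relaxation of a code of large dual distance almost always contains a pseudocodeword close to the uncorrected received word.

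**Keywords:** Linear-programming decoding, semidefinite programming, Reed–Solomon codes, pseudocodewords, extended formulations.

## I. Introduction

*Linear-programming* (LP) decoding [1] replaces the search for the most likely codeword by optimization over a polytope. It accepts soft inputs and provides a maximum-likelihood (ML) certificate. For suitable codes on sparse graphs it corrects a constant fraction of errors [2].

In [3], Flanagan, Skachek, Byrne and Greferath extended the method to codes over finite rings. Their cascaded polytope has polynomial size even for dense parity-check matrices, so it gives a polynomial-time decoder for Reed–Solomon (RS) codes. This raises the question of whether *any* polytope of polynomial size gives a *good* decoder for these codes.

Particular relaxations are known to be weak. The standard polytope performs poorly when the checks are dense [4], and Ghazi and Lee [5] proved limitations of the Sherali–Adams and Lasserre hierarchies for random binary low-density parity-check codes. Such results do not exclude a better choice of auxiliary variables, for instance one that exploits the algebraic structure of the code.

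Arbitrary auxiliary variables are the subject of the theory of extended formulations [6], [7]. Lee, Raghavendra and Steurer [8] obtained superpolynomial lower bounds for *semidefinite programs* (SDPs) by approximating matrix-valued functions with squares of low degree. Exponential lower bounds were obtained recently by Kothari and Lin [9] for constraint satisfaction problems, and in [10] by means of bounded independence. The principle that bounded independence forces large formulations is therefore not new, and we claim no priority for it over bounded alphabets at constant relative distance. Our proof does not use the results of [8]–[10].

In this work, we show that no small LP or SDP decodes constant-rate RS codes well. The main theorem concerns a code in which every $D$ coordinates are uniformly distributed. It states that every relaxation of size at most about $\exp(c\,\varepsilon^{3/2}D)$ contains, for almost every received word, a point that gives weight at least $1-\varepsilon$ to each received symbol. The applications need four features of this statement, which we have not found together in earlier work:

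- The constant $c$ is independent of the alphabet.
- The parameter $\varepsilon$ may tend to zero.
- $D$ may be much smaller than the block length.
- The received words may be confined to a single coset of the code.

Besides the bound for RS codes, we obtain two results for all linear codes over fields. Correcting a constant fraction of errors with a relaxation of polynomial size requires many parity checks of logarithmic weight. At constant rate, it also forces a gap of $\Omega(1/\log n)$ to the Singleton bound. All bounds are unconditional. They do not cover decoders that choose constraints from an exponentially large family after seeing the received word.

Sections II and III fix the notation and the decoding model. Section IV proves the main theorem from an approximation result, which is established in the Appendix. Section V treats decoder performance, Section VI treats codes near the Singleton bound, and Section VII lists open problems.

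## II. General Settings

Let $\mathfrak R$ be a ring with $q\ge2$ elements. A linear code $\mathcal C\subseteq\mathfrak R^n$ has dimension $k=\log_q|\mathcal C|$ and minimum Hamming distance $d$. Logarithms without a base are natural. The symbols $c_0,C_0,c_1,C_1,\dots$ denote positive absolute constants.

A distribution on $\mathfrak R^n$ has *strength* $D$ if its marginal on every set of at most $D$ coordinates is uniform. A code has strength $D$ if its uniform distribution does. Over a field, a linear code of dual distance $d^\perp$ has strength $d^\perp-1$. If $\mathbf c$ has strength $D$ and $\mathbf e$ is independent of $\mathbf c$, then $\mathbf c+\mathbf e$ has strength $D$.

We consider functions $G$ on $\mathfrak R^n$ with values in a Hilbert space. Matrices carry the Hilbert–Schmidt norm $|\cdot|$. The norms $\|G\|_p$ and the inner product refer to the uniform distribution unless another is indicated.

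Let $\mathsf E_i$ average over coordinate $i$, and put $\mathsf E_R=\prod_{i\in R}\mathsf E_i$. The orthogonal Efron–Stein decomposition is
$$G=\sum_{S}G_S,\qquad G_S=\prod_{i\in S}(I-\mathsf E_i)\prod_{i\notin S}\mathsf E_i\,G .$$
The *degree* of $G$ is the largest $|S|$ with $G_S\ne0$. Degree is subadditive under products. A function of degree at most $D$ has the same mean under all distributions of strength $D$.

The *noise operator* is
$$T_sG=\sum_S e^{-s|S|}G_S .$$
For $s\ge0$ it is the average of $\mathsf E_R$ over a random set $R$ that contains each coordinate independently with probability $1-e^{-s}$. Hence it preserves the positive semidefinite order $\preceq$ and does not increase any norm $\|\cdot\|_p$.

## III. Decoding with an Arbitrary Relaxation

As in [3], we represent a word $\mathbf c$ by its indicator vector $\Xi(\mathbf c)$, whose entry $(i,\alpha)$ is $1$ if the $i$-th symbol is $\alpha$ and $0$ otherwise. We keep the redundant entries with $\alpha=0$. Let $\mathcal P$ be the set of vectors $\mathbf f=(f_i^{(\alpha)})$ in which each block $\mathbf f_i$ is a probability vector.

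**Definition 3.1.** A *relaxation of size $r$* of $\mathcal C$ is a set $\mathcal K$ with $\Xi(\mathcal C)\subseteq\mathcal K\subseteq\mathcal P$ of the form
$$\mathcal K=\{\mathbf f:\ \exists\,\mathbf w\ \text{ with }\ (\mathbf f,\mathbf w)\in\mathcal L,\ \ \mathcal M(\mathbf f,\mathbf w)\succeq0\}.$$
Here $\mathcal L$ is an affine space, and $\mathcal M$ is an affine map into the Hermitian $r\times r$ matrices, $r\ge1$.

An LP with $r$ inequalities is the case of diagonal $\mathcal M$. There is no limit on the number of variables, the number of equations, or the coefficients.

The decoder minimizes a linear cost over $\mathcal K$. On a memoryless channel with output $\mathbf y$, the cost is $-\sum_{i,\alpha}f_i^{(\alpha)}\log p(y_i|\alpha)$. For $\mathbf y\in\mathfrak R^n$, the *Hamming cost* is $\sum_i(1-f_i^{(y_i)})$.

The decoder *fails* if some point of $\mathcal K$ is strictly cheaper than the transmitted codeword. Ties are thus resolved in its favour. The relaxation *corrects $t$ errors* if, with the Hamming cost, it never fails when at most $t$ symbols are in error.

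**Example 3.1.** The cascaded polytope of [3] has size $O(q^2N)$ when the parity-check matrix has $N\ge n$ nonzero entries.

**Example 3.2.** The convex hull of $\Xi(\mathcal C)$ gives ML decoding. It has size at most $q^k$, with one weight per codeword. Over a field, it is also the projection of the unit flows in the syndrome trellis [11], which has at most $nq^{n-k+1}$ edges. For an RS code, size $\min(q^k,nq^d)$ therefore suffices.

## IV. Pseudocodewords of Small Relaxations

The main result does not require linearity.

**Theorem 4.1.** *Let $\mathcal C\subseteq\mathfrak R^n$ support a distribution $\mu$ of strength $D$, and let $\mathcal K$ be a relaxation of $\mathcal C$ of size $r$. Let $0<\varepsilon\le1$, and draw $\mathbf y$ from any distribution $\nu$ of strength $D$. Then, except with probability at most*
$$C_0\,r^4\varepsilon^{-2}\exp(-c_0\,\varepsilon^{3/2}D),\tag{1}$$
*the set $\mathcal K$ contains a point $\mathbf f$ with $f_i^{(y_i)}\ge1-\varepsilon$ for every $i$.*

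The proof rests on the following proposition, which is proved in the Appendix. It says that slight noise turns every positive semidefinite function into a square of low degree, up to an exponentially small error.

**Proposition 4.2.** *Let $H$ map $\mathfrak R^n$ to the positive semidefinite $r\times r$ matrices. For every $0<\varepsilon\le1$ and every integer $b\ge0$, there is a matrix-valued function $P$ with $r$ rows and degree at most $b$ such that*
$$\|T_\varepsilon H-PP^*\|_2\le C_1\,r\exp(-c_1\varepsilon^{3/2}b)\,\|H\|_2 .$$

*Proof of Theorem 4.1.* By enlarging $C_0$, we may assume $D\ge4$. Put
$$b=\lfloor D/4\rfloor,\qquad \delta=C_1r\exp\big(-c_1(\varepsilon/4)^{3/2}b\big).$$

*1) Normalization.* For each codeword $\mathbf c$, choose a feasible pair $(\Xi(\mathbf c),\mathbf w(\mathbf c))$, and let $X(\mathbf c)\succeq0$ be its image under $\mathcal M$. An affine combination of these pairs is feasible whenever the same combination of the matrices $X(\mathbf c)$ is positive semidefinite. If all the matrices vanish, the combination constructed in step 3 is automatically feasible.

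Otherwise, restrict the matrices to the sum of their ranges. Let $X_0$ be a convex combination of them with maximum determinant, in the spirit of [12]. Differentiating $\log\det$ at $X_0$ towards $X(\mathbf c)$ gives $\operatorname{Tr}(X_0^{-1}X(\mathbf c))\le r$. After a congruence, we may therefore assume
$$X_0=I,\qquad |X(\mathbf c)|\le r\quad\text{for all }\mathbf c.$$

*2) Positivity after noise.* Choose a real orthonormal basis $\mathcal B$ of the scalar functions of degree at most $2b$, each member lying in a single Efron–Stein component. Since $4b\le D$, this basis is also orthonormal under $\mu$ and under $\nu$. Define
$$X^\mu=\sum_{p\in\mathcal B}\mathbb E_\mu[Xp]\,p .$$
Bessel's inequality gives $\|X^\mu\|_2\le\|X\|_{L^2(\mu)}$. Moreover, $\langle X^\mu,Q\rangle=\mathbb E_\mu\operatorname{Tr}(XQ)$ for every Hermitian $Q$ of degree at most $2b$. In particular, $\langle X^\mu,PP^*\rangle\ge0$ when $\deg P\le b$.

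Write $Z=T_{\varepsilon/4}X^\mu=Z_+-Z_-$, where $Z_\pm\succeq0$ are the pointwise positive and negative parts. Proposition 4.2, applied to $H=Z_-$, gives
$$\|Z_-\|_2^2=-\langle X^\mu,T_{\varepsilon/4}Z_-\rangle\le\delta\,\|X\|_{L^2(\mu)}\|Z_-\|_2 .$$
Thus $\|Z_-\|_2\le\delta\|X\|_{L^2(\mu)}$.

The same argument applies to $Y^\nu$ for any function $Y\succeq0$. Positive semidefinite matrices have nonnegative inner products, so
$$\langle T_{\varepsilon/4}Y^\nu,\ T_{\varepsilon/4}X^\mu\rangle\ge-2\delta r\,\|Y\|_{L^2(\nu)} .\tag{2}$$

*3) Construction of the point.* We use a truncated likelihood ratio, as in pseudo-calibration [13]:
$$\kappa(\mathbf y,\mathbf c)=\mu(\mathbf c)\sum_{p\in\mathcal B}e^{-(\varepsilon/2)\deg p}\,p(\mathbf y)p(\mathbf c).$$
For $g$ of degree at most one, $\sum_{\mathbf c}\kappa(\mathbf y,\mathbf c)g(\mathbf c)=T_{\varepsilon/2}g(\mathbf y)$. Hence the weights $\kappa(\mathbf y,\cdot)$ sum to one. The corresponding affine combination of the feasible pairs satisfies $\tilde f_i^{(y_i)}\ge e^{-\varepsilon/2}$ for all $i$, and its matrix is $\tilde X(\mathbf y)=T_{\varepsilon/2}X^\mu(\mathbf y)$.

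Call $\mathbf y$ *bad* if $\tilde X(\mathbf y)$ has an eigenvalue below $-\varepsilon/2$, and let $\beta$ be the $\nu$-probability of this event. For bad $\mathbf y$, let $Y(\mathbf y)$ be the projection onto one corresponding eigenvector. Otherwise let $Y(\mathbf y)=0$.

The left side of (2) equals $\mathbb E_\nu\operatorname{Tr}(Y\tilde X)$, which is at most $-\varepsilon\beta/2$. Since $\|Y\|_{L^2(\nu)}=\sqrt\beta$, we obtain $\beta\le16\delta^2r^2/\varepsilon^2$. This is a bound of the form (1).

If $\mathbf y$ is not bad, then $(1-\varepsilon/2)\tilde X(\mathbf y)+(\varepsilon/2)X_0\succeq0$. The corresponding point lies in $\mathcal K$ and satisfies
$$f_i^{(y_i)}\ge(1-\varepsilon/2)e^{-\varepsilon/2}\ge1-\varepsilon .\qquad∎$$

## V. Decoder Performance

An arbitrary relaxation need not have codeword-independent performance. We first show that, when the code has large strength and the relaxation is small, every sufficiently heavy error pattern causes failure for almost every transmitted codeword.

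**Theorem 5.1.** *Let $\mathcal C$ be a linear code of strength $D$ with a relaxation $\mathcal K$ of size $r$. Let $\mathbf e$ have weight $t\ge1$, and put $\varepsilon=t/(4n)$. For all but a fraction (1) of the codewords $\mathbf c$, the set $\mathcal K$ contains a point of Hamming cost at most $t/4$ for the received word $\mathbf c+\mathbf e$. For these codewords the decoder fails, and rounding each block of an optimal point to its largest entry leaves at least $t/2$ errors.*

*Proof.* Apply Theorem 4.1 with $\nu$ uniform on $\mathcal C+\mathbf e$. The transmitted codeword has cost $t$. Rounding can change $y_i$ only if $f_i^{(y_i)}\le1/2$, which happens in at most $t/2$ positions. ∎

We next consider soft decisions. The symmetry condition of [3] provides, for each $\beta\in\mathfrak R$, a measure-preserving bijection $\tau_\beta$ of the output alphabet with $p(y|\alpha)=p(\tau_\beta(y)|\alpha-\beta)$. For $y\sim p(\cdot|0)$, define
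$$a_0=\mathbb E\log\frac{\max_\alpha p(y|\alpha)}{p(y|0)},\qquad a_1=\mathbb E\log\frac{\max_\alpha p(y|\alpha)}{\min_\alpha p(y|\alpha)} .$$

**Theorem 5.2.** *Fix a symmetric memoryless channel with $a_0>0$ and $a_1<\infty$. There is $c>0$, depending on the channel, with the following property. For any sequence of linear codes of strength $D\le n$ with $D\to\infty$, and any relaxations of size at most $e^{cD}$, the probability of failure under equiprobable messages tends to one.*

*Proof.* Let $e_i$ maximize $p(y_i|c_i+\alpha)$ over $\alpha$, with a fixed rule for ties. By symmetry, $\mathbf e$ is independent of the transmitted codeword $\mathbf c$. Thus $\mathbf c+\mathbf e$ has strength $D$. Apply Theorem 4.1 to this word with $\varepsilon=a_0/(2a_1)$. For small $c$, the probability (1) tends to zero.

Measure costs relative to that of $\Xi(\mathbf c+\mathbf e)$. By the law of large numbers, with probability tending to one the transmitted codeword costs $(a_0+o(1))n$, while the point from Theorem 4.1 costs at most $(a_0/2+o(1))n$. ∎

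**Example 5.1.** The hypotheses hold for $\mathbb Z_q$ with $q$-ary PSK over the additive white Gaussian noise channel, for fixed $q$ and any fixed positive signal-to-noise ratio. If $q$ is prime, a random linear code of fixed rate in $(0,1)$ has strength $\Omega(n)$ with high probability. Every relaxation of subexponential size then fails with probability tending to one, however far below capacity the rate lies.

The next result applies to every linear code over a field.

**Theorem 5.3.** *Suppose that a linear code over a field has a relaxation of size $r$ that corrects $t$ errors, $1\le t\le n$. Put*
$$D=\big\lceil C_2\,(n/t)^{3/2}\log(2rn/t)\big\rceil .$$
*Then the dual code contains at least $t/(2D)$ nonzero words of weight at most $D$ with disjoint supports.*

*Proof.* Take a maximal family of such words. If it is smaller than claimed, the union $S$ of their supports has $|S|<t/2$. By maximality, the code punctured on $S$ has strength $D$.

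Fix an error pattern of weight $t$. Apply Theorem 4.1, with $\varepsilon=t/(2n)$, to the punctured code, its corresponding coset, and the projection of $\mathcal K$. For large $C_2$, the bound (1) is less than one. Some received word in the coset therefore admits a point of Hamming cost at most $|S|+\varepsilon n<t$, a contradiction. ∎

In particular, polynomial size and $t=\Omega(n)$ force $\Omega(n/\log n)$ disjoint parity checks of weight $O(\log n)$.

## VI. Codes Near the Singleton Bound

We now replace the assumption on strength by one on the parameters of the code. The *Singleton defect* is $g=n-k-d+1\ge0$. Put $\lambda=1$ if $\mathfrak R$ is a field, and $\lambda=\log_2q$ otherwise.

**Theorem 6.1.** *Suppose that a nonzero linear code over $\mathfrak R$ has a relaxation of size $r$ that corrects $t$ errors, where $1\le t\le d/2$. Then*
$$\log r\ \ge\ c_3\Big(\frac td\Big)^{3/2}\frac{\min(k,d)}{\lambda g+1}-\frac12\log\frac dt-C_3 .$$

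*Proof.* Put $D=\lfloor\min(k,d)/(\lambda g+1)\rfloor$. We may assume $D\ge1$, and hence $g<d$. We shall find a shortened code of strength $D$, by an argument similar to the bound for codes with locality in [14].

First shorten the code on $\max(0,\lfloor k-d\rfloor)$ coordinates. The result has at least $q^{k'}$ words and length $n'$, where
$$\min(k,d)\le k'<d+1,\qquad n'=k'+g+d-1<3d .$$

While the current code does not have strength $D$, choose $D$ coordinates on which its projection is a proper submodule of $\mathfrak R^D$, and shorten on them. Such a projection has at most $q^{D-1/\lambda}$ elements. After $j$ steps, the code therefore has at least $q^{k'-jD+j/\lambda}$ words.

If $jD\le k'$, the Singleton bound allows at most $q^{k'+g-jD}$ words, so $j\le\lambda g$. Since $(\lfloor\lambda g\rfloor+1)D\le k'$, the procedure stops within $\lfloor\lambda g\rfloor$ steps. The final code has strength $D$ and length between $d$ and $3d$.

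Imposing $f_i^{(0)}=1$ on the shortened coordinates gives a relaxation of this code of size $r$, which still corrects $t$ errors. Apply Theorem 4.1, with $\varepsilon=t/(4d)$, to the coset of an error pattern of weight $t$. The resulting point would have Hamming cost at most $3t/4$, so it cannot exist. Hence (1) is at least one, and taking logarithms gives the claim. ∎

RS codes, like all maximum distance separable (MDS) codes, have $g=0$. Together with Example 3.2, this gives the following.

**Corollary 6.2.** *Let $\mathcal C$ be an $[n,k,d]$ MDS code over a field, with $d\ge3$.*

1. *The smallest size $r$ of a relaxation correcting $\lfloor(d-1)/2\rfloor$ errors satisfies*
$$c_4\,e^{c_4\min(k,d)}\le r\le\min(q^k,\,nq^d).$$
2. *If $k/n$ is bounded away from $0$ and $1$, then a relaxation of size $n^{O(1)}$ corrects at most $O(n^{1/3}\log^{2/3}n)$ errors.*

Algebraic decoders correct $\lfloor(d-1)/2\rfloor$ errors of an RS code in polynomial time. The corollary thus separates them exponentially from decoders based on a fixed relaxation. Since $2t<d$ implies $g\le n-k-2t$, Theorem 6.1 also limits what can be gained by changing the code.

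**Corollary 6.3.** *Fix $\tau>0$. Suppose that a linear code over $\mathfrak R$ with $k\ge\tau n$ has a relaxation of size $r$ correcting $t$ errors, where $\tau n\le t<d/2$. Let $\eta=1-(k+2t)/n$. Then*
$$\log r\ge\frac{c}{\lambda\eta+1/n}-C,$$
*where $c,C>0$ depend only on $\tau$. Over a field, size $n^{O(1)}$ therefore forces $\eta=\Omega(1/\log n)$.*

## VII. Future Research

The exponent $3/2$ in Theorem 4.1 enters only through Lemma A.4. Replacing it by $1$ would show that relaxations of polynomial size correct only $O(\log n)$ errors of a constant-rate RS code. The factor $\log q$ between the exponents in Corollary 6.2 also remains.

Corollary 6.3 concerns worst-case errors. We do not know whether a similar bound holds, for all linear codes, with the gap to channel capacity in place of the gap to the Singleton bound.

## Appendix: Proof of Proposition 4.2

We construct a square root of the noisy function whose high-degree part is small. We then make that part exponentially small by alternating Newton steps with smoothing, an idea due to Nash and Moser [15]. Finally, we replace the square root by a function of low degree.

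The case $H=0$ is trivial. By adding a small multiple of the identity and enlarging $C_1$, we may otherwise assume that $H$ is positive definite everywhere.

Below, $G$ denotes a function whose values are matrices with $r$ rows, and
$$[G]=GG^* .$$
The rows may lie in any Hilbert space. There are finitely many of them, so they span a space of finite dimension. Matrix inequalities hold at every point of $\mathfrak R^n$, and a scalar function in such an inequality stands for that multiple of the identity.

### A. Resampling

Let $R$ be the random set associated with $T_s$, and let $\mathbf z$ be uniform on $\mathfrak R^n$. Define $L_sG(\mathbf y)$ to be the function
$$(R,\mathbf z)\longmapsto G(\mathbf y_{R^c},\mathbf z_R).$$
We regard it as a matrix whose rows lie in the $L^2$ space of $(R,\mathbf z)$. Then $[L_sG]=T_s[G]$, and $L_s$ does not increase degree.

For real $\ell>0$, define $L_s^{\le\ell}G$ in the same way from
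$$\sum_{S:\,|S\cap R|\le\ell}G_S(\mathbf y_{R^c},\mathbf z_R),$$
and put $L_s^{>\ell}=L_s-L_s^{\le\ell}$.

For $U\subseteq R$, let $G_{R,U}=\sum_{S\cap R=U}G_S$. We have $\mathsf E_R(G_{R,U}G_{R,U'}^*)=0$ when $U\ne U'$. Consequently,
$$[L_s^{>\ell}G]=\mathbb E\sum_{U\subseteq R,\ |U|>\ell}\mathsf E_R[G_{R,U}],\qquad [L_s^{\le\ell}G]+[L_s^{>\ell}G]=T_s[G].\tag{3}$$

Finally, put $V_i(G)=\mathsf E_i[G-\mathsf E_iG]$ and $V(G)=\sum_iV_i(G)$.

**Lemma A.1.**

1. *We have $V(L_sG)\preceq T_sV(G)$ and $[L_s^{>\ell}G]\preceq(s/\ell)\,T_sV(G)$.*
2. *If $\Delta=\frac{s}{s+s'}-\frac{\ell}{\ell+\ell'}>0$, then*
$$[L_{s'}^{>\ell'}L_s^{\le\ell}G]\preceq e^{-2\Delta^2\ell'}\,T_{s+s'}[G].$$

*Proof.* 1) The function $G(\mathbf y_{R^c},\mathbf z_R)$ depends on $y_i$ only if $i\notin R$. Hence $V_i(L_sG)=e^{-s}T_sV_i(G)$. Also,
$$\sum_{U\subseteq R}|U|\,\mathsf E_R[G_{R,U}]=\sum_{i\in R}\mathsf E_RV_i(G).$$
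Since $V_i(G)$ does not depend on $y_i$, the right side has mean $(1-e^{-s})T_sV(G)$. The second claim now follows from (3).

2) Let $R,R'$ be the two independent random sets, and put $Q=R\cup R'$. By the orthogonality used in (3), the left side equals
$$\mathbb E\sum_{U\subseteq Q}\mathbf 1\{|U\cap R|\le\ell,\ |U\setminus R|>\ell'\}\ \mathsf E_Q[G_{Q,U}].$$
Given $Q$, its elements belong to $R$ independently, each with probability
$$\frac{1-e^{-s}}{1-e^{-s-s'}}\ge\frac s{s+s'}.$$
The indicated event requires $|U|>\ell'$ and $|U\cap R|/|U|\le\ell/(\ell+\ell')$. By Hoeffding's inequality, its conditional probability is at most $e^{-2\Delta^2\ell'}$. The matrices $\mathsf E_Q[G_{Q,U}]$ are positive semidefinite, and their sum has mean $T_{s+s'}[G]$. ∎

### B. An Initial Square Root

The next lemma applies the Bakry–Émery interpolation method [16] to a square root built from resolvents. This choice of square root gives a bound in the semidefinite order.

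**Lemma A.2.** *Let $u>0$, $m\ge1$ and $M=(T_u|H|^2)^{1/2}$. There is a function $G$ with $[G]=T_uH$ and*
$$u\,V(G)\preceq 8m\,T_uH+2e^{-4m}M .$$

*Proof.* For a positive definite function $K$, let $\Gamma(K)$ be the function $\xi\mapsto K(K+\xi)^{-1}$ of $\xi\in(0,\infty)$, with rows in $L^2(d\xi)$. Since $\int_0^\infty x^2(x+\xi)^{-2}d\xi=x$, we have $[\Gamma(K)]=K$.

Fix $i$ and $\xi$, and put $Z=K+\xi$ and $\bar Z=\mathsf E_iZ$. The mean minimizes the second moment, and $Z\succeq\xi$. Therefore
$$\begin{aligned}
V_i\big(K(K+\xi)^{-1}\big)&=\xi^2V_i(Z^{-1})\preceq\xi^2\,\mathsf E_i(Z^{-1}-\bar Z^{-1})^2\\
&\preceq\xi\,\mathsf E_i\big((Z^{-1}-\bar Z^{-1})Z(Z^{-1}-\bar Z^{-1})\big)\\
&=\xi\,(\mathsf E_iZ^{-1}-\bar Z^{-1}).
\end{aligned}$$
The operator convex function $\varphi(x)=x\log x$ has the representation
$$\varphi(x)=\int_0^\infty\Big(\frac x{1+\xi}-1+\frac\xi{x+\xi}\Big)d\xi .$$
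Integrating over $\xi$ thus gives
$$V_i(\Gamma(K))\preceq\mathsf E_i\varphi(K)-\varphi(\mathsf E_iK).\tag{4}$$

Now let $K_s=T_sH$. The generator of $T_s$ is $\sum_i(\mathsf E_i-I)$. By operator convexity, the derivative of $\varphi$ at $K_s$ in the direction $\mathsf E_iK_s-K_s$ is at most $\varphi(\mathsf E_iK_s)-\varphi(K_s)$. With (4), this yields
$$\frac d{ds}T_{u-s}\varphi(K_s)\preceq-T_{u-s}V(\Gamma(K_s)).$$

Let $G$ be the function $s\mapsto L_{u-s}\Gamma(K_s)$, with $s$ uniform on $[0,u]$. Then $[G]=T_uH$. By Lemma A.1 and integration,
$$u\,V(G)\preceq T_u\varphi(H)-\varphi(T_uH).$$

Fix a point $\mathbf y$, and put $a=e^{4m}M(\mathbf y)$. At this point, the right side is unchanged if $\varphi(x)$ is replaced by $x\log(x/a)$. The lemma follows from the scalar inequalities
$$x\log(x/a)\le x^2/a,\qquad -x\log(x/a)\le8mx+ae^{-8m}.\qquad∎$$

### C. Newton Iteration

**Lemma A.3.** *Let $u>0$, and let $m=2^J$ with $J\ge0$ an integer. There are $0<v\le6u$ and a function $G$ with $\|G\|_4^2\le2r\|H\|_2$ such that $A=L_u^{\le10^4m}G$ satisfies*
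$$\|[A]-T_vH\|_2\le3r\,2^{-m}\|H\|_2 .$$

*Proof.* For $0\le j\le J$, put
$$x_j=(4/5)^{J-j},\qquad s_j=ux_j,\qquad \ell_j=5000\,m\,x_j(1+x_j),\qquad\rho_j=\tfrac18\,2^{-2^j}.$$
Thus $\rho_0=1/16$ and $\rho_{j+1}=8\rho_j^2$.

For $j<J$, we have $s_j/(s_j+s_{j+1})=4/9$ and $\ell_{j+1}/\ell_j\ge\frac54(1+x_j/8)$. The corresponding $\Delta$ in Lemma A.1 is therefore at least $x_j/40$. Since $(4/5)^3>1/2$,
$$2\Delta^2\ell_{j+1}\ge6mx_j^3\ge6\cdot2^j .$$
As $e^{-6\cdot2^j}\le\rho_j^2$, every $G$ satisfies
$$[L_{s_{j+1}}^{>\ell_{j+1}}L_{s_j}^{\le\ell_j}G]\preceq\rho_j^2\,T_{s_j+s_{j+1}}[G].\tag{5}$$

Define
$$H_0=T_uH,\quad H_{j+1}=T_{s_j}H_j,\qquad F_0=32^{-m}M,\quad F_{j+1}=\rho_j^{-1}T_{s_j}F_j .$$
The $F_j$ are positive scalar functions. We construct $G_0,\dots,G_J$ such that
$$\pm([G_j]-H_j)\preceq\rho_jH_j+F_j,\tag{6}$$
$$[L_{s_j}^{>\ell_j}G_j]\preceq T_{s_j}(\rho_jH_j+F_j).\tag{7}$$

Take $G_0$ from Lemma A.2. Then (6) is immediate. Inequality (7) follows from Lemma A.1, because $s_0/\ell_0\le u/(5000m)$ and $e^4>32$.

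Given $G_j$, write
$$\rho=\rho_j,\quad F=F_{j+1},\quad K=H_{j+1}+F,\quad A=L_{s_j}^{\le\ell_j}G_j,\quad W=H_{j+1}-[A].$$
The right side of (7) is $\rho K$. By (3), (6) and (7),
$$\pm W\preceq2\rho K,\qquad [A]\preceq T_{s_j}[G_j]\preceq2K.\tag{8}$$
In particular, $WK^{-1}W\preceq4\rho^2K$. For $j<J$, set
$$B=\tfrac12WK^{-1}A,\qquad G_{j+1}=A+B .$$
Then $[B]\preceq2\rho^2K$.

*Verification of (6).* Substituting $[A]=K-F-W$ in the cross terms gives
$$[G_{j+1}]-H_{j+1}=-\tfrac F2(WK^{-1}+K^{-1}W)-WK^{-1}W+[B].$$
Since $(W\mp F)K^{-1}(W\mp F)\succeq0$ and $K\succeq F$, we have
$$\pm F(WK^{-1}+K^{-1}W)\preceq4\rho^2K+F.$$
It follows that
$$\pm([G_{j+1}]-H_{j+1})\preceq6\rho^2K+F/2\preceq\rho_{j+1}H_{j+1}+F .$$

*Verification of (7).* We use $[Z+Z']\preceq2[Z]+2[Z']$, applying (5) to the part coming from $A$ and (3) to the part coming from $B$. This gives
$$\begin{aligned}
[L_{s_{j+1}}^{>\ell_{j+1}}G_{j+1}]&\preceq T_{s_{j+1}}\big(2\rho^2T_{s_j}[G_j]+2[B]\big)\\
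&\preceq8\rho^2\,T_{s_{j+1}}K\preceq T_{s_{j+1}}(\rho_{j+1}H_{j+1}+F).
\end{aligned}$$
This completes the induction.

Take $G=G_J$ and $v=u+\sum_js_j\le6u$. Since $\|M\|_2=\|H\|_2$,
$$\|F_J\|_2\le32^{-m}\,8^J\,2^{m}\|H\|_2\le2^{-m}\|H\|_2 .$$
Taking traces in (6) gives the bound on $\|G\|_4^2=\|\operatorname{Tr}[G]\|_2$. The first inequality in (8), with $j=J$, gives the bound on $[A]-T_vH$. ∎

### D. Approximation by Low Degree

To approximate $[A]$ in $L^2$, we must approximate $A$ in $L^4$. We use a theorem of Liskevich and Perelmuter [17]: a symmetric Markov semigroup $T_\zeta$ is contractive on complex $L^p$, $1<p<\infty$, for $|\arg\zeta|\le\arccos|1-2/p|$. For $p=4$ the angle is $\pi/3$. The bound extends to Hilbert-valued functions by pairing them with a Gaussian vector and averaging.

The next lemma is a heat-smoothing estimate of the type studied in [18].

**Lemma A.4.** *For every Hilbert-valued $Z$, every $0<s\le1$ and every integer $b\ge0$, there is $P$ of degree at most $b$ with*
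$$\|T_sZ-P\|_4\le\exp(-bs^{3/2}/11)\,\|Z\|_4 .$$

*Proof.* Normalize $\|Z\|_4=1$. Let $\Lambda$ be a linear functional of norm at most one on $L^4$ that vanishes on all functions of degree at most $b$. By duality, it suffices to bound $\psi(\zeta)=\Lambda(T_\zeta Z)$ at $\zeta=s$.

The function $\psi$ is a polynomial in $e^{-\zeta}$ divisible by $e^{-b\zeta}$, and $|\psi|\le1$ in the sector $|\arg\zeta|\le\pi/3$. Put $\zeta_0=\pi/\sqrt3$. The image of the sector under $\zeta\mapsto e^{-\zeta}$ contains the circle of radius $e^{-\zeta_0}$. By the maximum principle,
$$|\psi(\zeta)|\le e^{-b(\operatorname{Re}\zeta-\zeta_0)}\qquad\text{for }\operatorname{Re}\zeta\ge\zeta_0 .$$

Now consider the subharmonic function
$$\log|\psi(\zeta)|+b\zeta_0\operatorname{Re}\big((\zeta/(4\zeta_0))^{3/2}\big).$$
It is nonpositive on both edges of the sector. It is also nonpositive on the arc $|\zeta|=4\zeta_0$ between them, where $\operatorname{Re}\zeta\ge2\zeta_0$. Hence it is nonpositive at $\zeta=s$. The claim follows because $8\sqrt{\zeta_0}<11$. ∎

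*Proof of Proposition 4.2.* Put $u=\varepsilon/6$ and $s=u/(576\cdot10^4)$. If $bs^{3/2}<32$, then $P=0$ suffices for suitable constants. Otherwise, let $m$ be the largest power of two with $32m\le bs^{3/2}$.

Take $G$, $A$ and $v$ from Lemma A.3, and put
$$\ell=10^4m,\qquad w=4\ell/u,\qquad h=1/(144w).$$
Then $mh=s$. Expand the identity operator as
$$I=\sum_{i=0}^{2m}\binom{2m}i(I-T_h)^i\,T_h^{2m-i}=T_s\Phi+\Psi,$$
where $\Psi$ is the sum of the terms with $i>m$. Both $\Phi$ and $\Psi$ have norm at most $9^m$ on every $L^p$. On a component of degree $j$, the operator $\Psi$ multiplies by a binomial tail probability, which is at most $\min(1,(4hj)^m)$.

Consider the linear map $G\mapsto\Psi L_u^{\le\ell}G$. By (3), its norm on $L^\infty$ is at most $9^m$. On $L^2$, the images of distinct components $G_S$ are orthogonal, and there are two cases.

- If $|S|\le w$, the norm of $G_S$ is multiplied by at most $(4hw)^m=36^{-m}$.
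- If $|S|>w$, its squared norm is multiplied by at most $\Pr(|S\cap R|\le\ell)$. The mean of $|S\cap R|$ is at least $wu/2=2\ell$. By the Chernoff bound, this probability is at most $e^{-\ell/4}\le36^{-2m}$.

The map thus has norm at most $36^{-m}$ on $L^2$. The Riesz–Thorin theorem gives
$$\|\Psi A\|_4\le2^{-m}\|G\|_4 .$$

By (3), $\|A\|_4\le\|G\|_4$. Lemma A.4, applied to $\Phi A$, therefore gives $P'$ of degree at most $b$ with
$$\|T_s\Phi A-P'\|_4\le e^{-32m/11}\,9^m\|G\|_4\le2^{-m}\|G\|_4 .$$
Hence $\|A-P'\|_4\le2^{1-m}\|G\|_4$, and
$$\|[A]-[P']\|_2\le\|A-P'\|_4\,(\|A\|_4+\|P'\|_4)\le12r\,2^{-m}\|H\|_2 .$$

Finally, let $P=L_{\varepsilon-v}P'$. It has degree at most $b$, and $[P]=T_{\varepsilon-v}[P']$. By Lemma A.3,
$$\|T_\varepsilon H-[P]\|_2\le15r\,2^{-m}\|H\|_2 .$$
Since $m>bs^{3/2}/64$ and $s$ is an absolute constant multiple of $\varepsilon$, the proposition follows. ∎
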